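# Optimal penalized stochastic gradient methods for convex programs with arbitrarily many expectation constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic convex programs with a large or infinite family of expectation constraints, where one sample gives a noisy value and a noisy subgradient of one constraint. Known methods reach accuracy $\varepsilon$ with about $m/\varepsilon^2$ samples for $m$ constraints, or with $1/\varepsilon^4$ samples under a global error bound. We prove that, under the error bound and Slater's condition, $\tilde{\mathcal O}(1/\varepsilon^2)$ samples suffice, with no dependence on the number of constraints or on the dimension. The method is a penalized stochastic gradient scheme that updates one moving average per iteration, and its outputs converge almost surely to an optimal solution. A matching lower bound gives the dependence on the error bound constant and on the Slater margin. We also show that the complexity depends on the geometry at scales far below $\varepsilon$. An additive residual of order $\varepsilon^3$ in the error bound is harmless, whereas a residual equal to any fixed fraction of $\varepsilon$ can force $\Omega(1/\varepsilon^4)$ samples.

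**Keywords:** Stochastic convex optimization, expectation constraints, semi-infinite programming, error bound, sample complexity.

## 1 Introduction

The problem studied in this paper is

$$\begin{array}{ll}\min\limits_{x\in\mathcal C} & f(x):=\mathbb E[F(x,\xi)]\\ \text{s.t.} & g_i(x):=\mathbb E[G_i(x,\xi)]\le 0,\quad i\in\mathcal I,\end{array}\tag{1.1}$$

where $\mathcal C\subset\mathbb R^n$ is compact and convex, and $f$ and the $g_i$ are convex. The index set $\mathcal I$ may be infinite and carries a probability measure $\mu$. A method may draw indices from $\mu$ and return to them later. One *sample* is either a stochastic subgradient $F'(x,\xi)$, or the pair $(G_i(x,\xi),G_i'(x,\xi))$ for one index $i$, each time with a fresh $\xi$.

With a fixed number of constraints, accuracy $\varepsilon$ costs $\mathcal O(\varepsilon^{-2})$ samples [2, 12]. For many constraints, Xiao [23, Section 5] proposed a penalized stochastic gradient (PSG) method that steps along a few randomly selected constraints. Its convergence follows from the global error bound

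$$\operatorname{dist}^2(x,\Phi)\le C_{eb}\,\mathbb E_{i\sim\mu}\big[[g_i(x)]_+^2\big],\qquad x\in\mathcal C,\tag{1.2}$$

where $\Phi$ is the feasible set. The rate with constant batches is about $K^{-1/8}$ after $K$ iterations. However, each iteration refreshes a moving average of every constraint. A variant that refreshes only the selected averages, rule (5.4) of [23], had essentially the same running time for 3,000 and 30,000 constraints, but was left without a guarantee. This raises a basic question: *can the total work be independent of the number of constraints without losing the rate $\varepsilon^{-2}$?*

Earlier results give one of these properties at a time.

- If the $g_i$ are evaluated exactly, random feasibility steps under (1.2) have rates that do not involve $|\mathcal I|$ [4, 15, 22]; see also [9]. They need $[g_i(x)]_+$, which in general has no unbiased estimate from a fixed number of noisy values.
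- For $m$ noisy constraints, the primal-dual and bandit methods of [10, 18, 21], applied to an exact penalty, need $\tilde{\mathcal O}(m\varepsilon^{-2})$ samples. Moving averages that are updated only when sampled are analyzed in [20], also with a factor $m$. In [17] this factor is moved to a lower-order term under a gap condition. Infinite families are treated in [24] under concavity in the index.
- Under (1.2), a multiple of $\mathbb E_i[g_i(x)]_+$ is an exact penalty. The biased stochastic gradient method of [11] then needs $\mathcal O(\varepsilon^{-4})$ samples for any $\mathcal I$: it makes $\varepsilon^{-2}$ steps and estimates a new constraint to accuracy $\varepsilon$ in each.

This paper makes three contributions. To state them, let $\kappa$, $s$ and $B$ be the normalized error bound constant, Slater margin and noise level, defined in Section 3.1.

Firstly, we answer the question affirmatively under Slater's condition. Theorem 3.5 shows that
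$$\tilde{\mathcal O}\Big(\frac{\kappa B^2}{s^2\varepsilon^2}\Big)$$
samples suffice with high probability, assuming only second moments. Only $\tilde{\mathcal O}(\kappa)$ constraints are ever examined, yet the output is close to the set defined by all of them. Theorem 3.6 gives almost sure convergence to an optimal solution, with errors $\tilde{\mathcal O}(K^{-1/2})$ after $K$ samples.

Secondly, this bound is optimal up to logarithms, jointly in $\kappa,s,B,\varepsilon$, for $\kappa\ge s^{-2}$ (Theorem 4.1).

Thirdly, we explain why the usual arguments stop at $\varepsilon^{-4}$. They use (1.2) only at points whose distance from $\Phi$ is at least of order $\varepsilon$. Theorem 4.2 shows that if the error bound is assumed only at that resolution, every method needs $\Omega(\varepsilon^{-4})$ samples. Our method attains this rate too, up to logarithms.

The method works with small random pools of constraints, as in the scenario approach [3, 13, 14]. A pool may describe $\Phi$ very poorly. Nevertheless, we show that the *mean* of any point chosen from the feasible set of the pool is almost feasible. Hence a pool determines any single proximal point, and a sequence of proximal problems with doubling weights yields an almost feasible solution. The doubling scheme is taken from recursive regularization and localization [1, 6, 8]. The inner solver combines rule (5.4) of [23] with exponential weights and clipping as in [5].

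Section 2 collects two auxiliary facts. Section 3 presents the method and its convergence, and Section 4 the lower bounds. The inner solver is analyzed in Appendix A.

### 1.1 Notations

The norm is Euclidean, $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$, and $[t]_+=\max\{t,0\}$. The optimal value and solution set of (1.1) are $f^*$ and $X^*$. For a finite list $S$ of indices, called a *pool*, put
$$v_S(x):=\max_{i\in S}[g_i(x)]_+,\qquad \Phi_S:=\{x\in\mathcal C: v_S(x)=0\}\supseteq\Phi .$$
For a scalar or vector $z$, let $\operatorname{clip}(z,R):=z\min\{1,R/\|z\|\}$. The symbol $\tilde{\mathcal O}$ hides logarithmic factors, none of which involves $n$ or $|\mathcal I|$.

## 2 Preliminaries

The first lemma extends the quadratic growth of a proximal objective to infeasible points.

**Lemma 2.1.** *Let $f$ be convex and $1$-Lipschitz on $\mathcal C$, and let $\varphi(x)=f(x)+\frac\lambda2\|x-c\|^2$ with $\lambda>0$. Let $\mathcal K\subseteq\mathcal C$ be nonempty, closed and convex, with $\lambda\operatorname{dist}(c,\mathcal K)\le1$. If $p$ minimizes $\varphi$ over $\mathcal K$, then*
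$$\varphi(x)+2\operatorname{dist}(x,\mathcal K)\ge\varphi(p)+\frac\lambda2\|x-p\|^2,\qquad x\in\mathcal C.$$

*Proof.* Extend $f$ to a convex $1$-Lipschitz function on $\mathbb R^n$. By optimality, $p=\Pi_{\mathcal K}(c-w/\lambda)$ for some $w\in\partial f(p)$. The subgradient $z=w+\lambda(p-c)$ of $\varphi$ satisfies $\langle z,y-p\rangle\ge0$ for $y\in\mathcal K$, and $\|z\|=\lambda\operatorname{dist}(c-w/\lambda,\mathcal K)\le2$. Thus $\langle z,x-p\rangle\ge-2\operatorname{dist}(x,\mathcal K)$. Strong convexity gives the claim. □

The second is a standard martingale bound.

**Lemma 2.2.** *Let $Z_k$ be $\mathcal F_{k+1}$-measurable, with $|Z_k|\le R$ and $\mathbb E[Z_k^2|\mathcal F_k]\le aR$. With probability at least $1-e^{-\ell}$,*
$$\sum_{k<K}\big(Z_k-\mathbb E[Z_k|\mathcal F_k]\big)\le aK+R\ell\quad\text{for all }K.$$
*Moreover, any random vector $Z$ with $\mathbb E\|Z\|^2\le aR$ satisfies $\|\mathbb E\operatorname{clip}(Z,R)-\mathbb EZ\|\le a$.*

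*Proof.* Since $e^u\le1+u+u^2$ for $|u|\le1$, the process $\exp\big(R^{-1}\sum_{k<K}(Z_k-\mathbb E[Z_k|\mathcal F_k]-a)\big)$ is a supermartingale. Apply Ville's maximal inequality. The last claim follows from $\|Z-\operatorname{clip}(Z,R)\|\le\|Z\|^2/R$. □

## 3 A pooled penalized stochastic gradient method

### 3.1 Assumptions, algorithmic framework and auxiliary lemmas

All functions are assumed jointly measurable in their arguments.

**Assumption 1.** *The set $\mathcal C$ has diameter at most $D$. The vectors $\mathbb E[F'(x,\xi)]$ and $g_i'(x):=\mathbb E[G_i'(x,\xi)]$ are subgradients of $f$ and $g_i$ at $x$. For some $B\ge1$, all $x\in\mathcal C$ and all $i$,*
$$\mathbb E\|F'(x,\xi)\|^2\le C_f^2,\qquad \mathbb E\|G_i'(x,\xi)\|^2\le C_g^2,\qquad \mathbb E[G_i(x,\xi)^2]\le(BC_gD)^2 .$$

**Assumption 2.** *There are $C_{eb}>0$ and a residual $\omega\ge0$ such that*
$$\operatorname{dist}(x,\Phi)\le\big(C_{eb}\,\mathbb E_{i\sim\mu}\big[[g_i(x)]_+^2\big]\big)^{1/2}+\omega D,\qquad x\in\mathcal C.$$
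*We put $\kappa:=\max\{1,C_{eb}C_g^2\}$.*

**Assumption 3.** *There are $x^\circ\in\mathcal C$ and $0<\rho\le s\le1$ such that $g_i(x^\circ)\le-sC_gD$ for all $i$, and the ball of radius $\rho D$ about $x^\circ$ in the affine hull of $\mathcal C$ lies in $\mathcal C$.*

The main case is $\omega=0$, which is (1.2). This condition is implied by the constraint-by-constraint error bound displayed in [23, Section 5], and it implies Assumption 8 there.

Assumption 3 is Slater's condition, since a Slater point can be moved into the relative interior of $\mathcal C$ with an arbitrarily small loss in $s$. The method does not need to know $x^\circ$, and $\rho$ appears in no bound when $\omega=0$.

We call $x\in\mathcal C$ an **$\varepsilon$-solution** if
$$\operatorname{dist}(x,\Phi)\le\varepsilon D\quad\text{and}\quad f(x)-f^*\le\varepsilon C_fD .$$
The numbers $\varepsilon,B,\kappa,\omega,s,\rho$ are invariant under rescaling of $x$, $f$ and the constraints. **In this section and in Appendix A we therefore take $D=C_f=C_g=1$.** In particular, $f$ and all $g_i$ are $1$-Lipschitz on $\mathcal C$.

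We record two consequences of the assumptions. Since $[g_i(x)]_+\le\operatorname{dist}(x,\Phi)$, Assumption 2 gives
$$\mu\{i:g_i(x)>0\}\ge\frac1{4\kappa}\quad\text{for all }x\in\mathcal C\setminus\Phi\text{ with }\operatorname{dist}(x,\Phi)\ge2\omega .\tag{3.1}$$
Since $(sx+v_S(x)x^\circ)/(s+v_S(x))\in\Phi_S$, Assumption 3 gives
$$\operatorname{dist}(x,\Phi_S)\le v_S(x)/s .\tag{3.2}$$

The next example, adapted from [7], shows that one cannot simply replace $\Phi$ by $\Phi_S$.

**Example.** Let $\mathcal C$ be the unit ball. Take $q=e^{\Omega(n)}$ unit vectors $a_j$ with pairwise inner products at most $1/2$. Let $i$ be a uniformly random subset of $\{1,\dots,q\}$, and let $g_i(x)=\max(\{0\}\cup\{\langle a_j,x\rangle:j\in i\})-1/2$. The origin is a Slater point. If the largest violation at $x$ is $v>0$, then at least half of the constraints attain it, and $x/(1+2v)$ is feasible. Thus (1.2) holds with $C_{eb}=8$. Yet a pool of size at most $\frac12\log_2q$ misses some $j$ with high probability. Then $a_j\in\Phi_S$, although $\operatorname{dist}(a_j,\Phi)\ge1/2$.

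Algorithm 1 solves a proximal problem over a given pool. Apart from the clipping, its Step 2 is rule (5.4) of [23]. The quadratic penalty of [23] is replaced by a soft maximum, whose gradient is the vector $\pi_k$.

---

**Algorithm 1:** $\mathrm{PSG}(S,c,\lambda,\eta,\zeta)$

**Initialization.** Relabel the pool as $1,\dots,M$. Set $y^0=c$, $t_0=0\in\mathbb R^M$ and
$$\Lambda=\frac2s,\quad a=\frac{\eta}{16\Lambda},\quad R=\frac{9MB^2}{a},\quad \ell=\log\frac{2M+4}\zeta,\quad\tau=\frac a\ell,\quad T=\Big\lceil\frac{R\ell}a\Big\rceil .$$

**For** $k=0,\dots,T-1$, with fresh samples $\xi_1,\xi_2,\xi_3$:

1. Put $\pi_k^i=e^{t_k^i/\tau}/(1+\sum_le^{t_k^l/\tau})$. Draw $j=i$ with probability $\pi_k^i$, and $j=0$ with the remaining probability. With $G_0':=0$, compute
$$d^k=\operatorname{clip}\big(\Lambda^{-1}F'(y^k,\xi_1)+G_j'(y^k,\xi_2),R\big),\qquad y^{k+1}=\Pi_{\mathcal C}\Big(\frac{\lambda c+\Lambda Ry^k-\Lambda d^k}{\lambda+\Lambda R}\Big).$$
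2. Draw $i$ uniformly from $\{1,\dots,M\}$. With $\beta_k=M/(T+k+1)$, set
$$t_{k+1}^i=t_k^i+\beta_k\operatorname{clip}\big(G_i(y^k,\xi_3)-t_k^i,\;R/M\big),\qquad t_{k+1}^l=t_k^l\quad(l\ne i).$$

**Return** $\bar y=\frac1T\sum_{k<T}y^k$.

---

An iteration uses at most three samples and one projection. Algorithm 2 calls Algorithm 1 on fresh pools with doubling proximal weights.

---

**Algorithm 2:** Pooled PSG method

**Initialization.** Choose $x^0\in\mathcal C$, $\varepsilon\in(0,1/4]$ and $\delta\in(0,1/2]$. Set
$$J=\lceil2\log_2(1/\varepsilon)\rceil+1,\qquad\eta=\frac\varepsilon{72J},\qquad\zeta=\frac\delta{2J},$$
$$M_0=\Big\lceil4\kappa\log\frac6{s\eta}+\frac{2^{14}\kappa\omega}{\rho s^2\eta^3}\Big\rceil,\qquad M=M_0\lceil\log_2(1/\zeta)\rceil .$$

**For** $j=1,\dots,J$: draw a pool $S_j$ of $M$ independent indices from $\mu$, set $\lambda_j=2^{j-1}\varepsilon$, and compute
$$x^j=\mathrm{PSG}(S_j,x^{j-1},\lambda_j,\eta,\zeta).$$

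**Return** $x^J$.

---

The guarantee for Algorithm 1 is proved in Appendix A.

**Lemma 3.1.** *Let Assumption 1 hold. Fix $S$, $c\in\mathcal C$, $\lambda>0$, $\eta,\zeta\in(0,1)$ and $u\in\Phi_S$, and put $\varphi=f+\frac\lambda2\|\cdot-c\|^2$. With probability at least $1-\zeta$,*
$$\varphi(\bar y)+\Lambda v_S(\bar y)\le\varphi(u)+\eta .$$

The next lemma is the main geometric step. It applies to any rule for choosing a point of $\Phi_S$.

**Lemma 3.2.** *Let Assumptions 1–3 hold. Let $S$ consist of $M$ independent indices from $\mu$, let $x_S\in\Phi_S$ be a measurable function of $S$, and put $\bar x=\mathbb E[x_S]$. For every $r\in(0,\rho/4]$ with $r\ge2\omega$,*
$$\operatorname{dist}(\bar x,\Phi)\le\frac{4r}\rho+\frac2s\Big(e^{-M/(4\kappa)}+\sqrt{\frac{32\kappa\omega}{rM}}\Big).\tag{3.3}$$
*In particular, $\operatorname{dist}(\bar x,\Phi)\le\frac2se^{-M/(4\kappa)}$ if $\omega=0$.*

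*Proof.* We work in the affine hull of $\mathcal C$. Balls $\mathbb B$ and boundaries are relative to it, and subgradients are projected onto its direction space. Note that $\mathbb B(x^\circ,\rho)\subseteq\Phi$, because $\rho\le s$.

*Step 1: slide a ball toward $\bar x$.* Put $c_t=x^\circ+t(\bar x-x^\circ)$ and $t_{\max}=1-2r/\rho$. By convexity, $\mathbb B(c_t,2r)\subseteq\mathcal C$ for $0\le t\le t_{\max}$. Let $t$ be the largest number in $[0,t_{\max}]$ with $\mathbb B(c_t,r)\subseteq\Phi$. Then
$$\operatorname{dist}(\bar x,\Phi)\le\|\bar x-c_t\|\le1-t .$$
If $t=t_{\max}$, we are done. Otherwise the ball touches the boundary of $\Phi$ at a point $c_t+rq$ with $\|q\|=1$. A supporting hyperplane of $\Phi$ there also supports the ball, so its outer normal is $q$.

Fix $w\in(0,r]$ with $w\ge2\omega$, and put $z=c_t+(r+w)q$. This deterministic point lies in $\mathcal C$, and $\operatorname{dist}(z,\Phi)=w$. By (3.1), the set $A=\{i:g_i(z)>0\}$ has measure $p\ge1/(4\kappa)$.

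*Step 2: the constraints in $A$ have almost the same normal.* For $i\in A$ and $x\in\mathcal C$ we have $\langle g_i'(z),x-z\rangle\le g_i(x)$. Taking $x=x^\circ$ shows that $g_i'(z)\neq0$. Since $\|g_i'(z)\|\le1$, the unit vector $n_i=g_i'(z)/\|g_i'(z)\|$ satisfies
$$\langle n_i,z-x^\circ\rangle\ge s,\qquad \langle n_i,x-z\rangle\le0\quad\text{if }x\in\mathcal C,\ g_i(x)\le0 .\tag{3.4}$$
The choice $x=c_t+rn_i\in\Phi$ gives $\langle n_i,q\rangle\ge r/(r+w)$. Hence $\|n_i-q\|^2\le2w/r$.

*Step 3: average over the pool.* Let $\bar n$ be the mean of $n_i$ under $\mu(\cdot\,|A)$, so that $\|\bar n\|\le1$. Let $N$ count the members of $S$ in $A$. If $N\ge1$, let $\hat n$ be the average of their normals. By (3.4) and Step 2,
$$\langle\bar n,x_S-z\rangle\le\|\bar n-\hat n\|,\qquad\mathbb E\big[\|\bar n-\hat n\|^2\,\big|\,N\big]\le\frac{2w}{rN}.$$
If $N=0$, use $\langle\bar n,x_S-z\rangle\le1$. As $N$ is binomial, $\mathbb E[N^{-1};N\ge1]\le\mathbb E[2/(N+1)]\le2/(pM)$. Taking expectations gives
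$$\langle\bar n,\bar x-z\rangle\le e^{-M/(4\kappa)}+\sqrt{\frac{16\kappa w}{rM}} .\tag{3.5}$$

On the other hand, (3.4) and $\|z-c_t\|\le2r\le s/2$ give $\langle\bar n,c_t-x^\circ\rangle\ge s/2$. Therefore $\langle\bar n,\bar x-x^\circ\rangle\ge s/2$, and
$$\langle\bar n,\bar x-z\rangle\ge(1-t)\langle\bar n,\bar x-x^\circ\rangle-2r\ge(1-t)\frac s2-2r .$$
Combine this with (3.5), use $\rho\le s$, and let $w$ tend to $2\omega$. This proves (3.3). For $\omega=0$, let $r\to0$ as well. □

It follows that a pool locates any one proximal point fixed in advance.

**Lemma 3.3.** *Let Assumptions 1–3 hold, take $\eta,\zeta,M$ from Algorithm 2, and suppose that $\omega\le\rho\eta/24$. Fix $c\in\mathcal C$ and $\lambda>0$ with $\lambda\operatorname{dist}(c,\Phi)\le1$. Let $p$ and $p_S$ minimize $\varphi=f+\frac\lambda2\|\cdot-c\|^2$ over $\Phi$ and $\Phi_S$. For a random pool of size $M$, with probability at least $1-\zeta$,*
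$$\|p_S-p\|^2\le8\eta/\lambda .$$

*Proof.* First let $S$ have size $M_0$. With $r=\rho\eta/12$, each of the three terms in (3.3) is at most $\eta/3$. Thus $\bar p=\mathbb E[p_S]$ satisfies $\operatorname{dist}(\bar p,\Phi)\le\eta$. Jensen's inequality and Lemma 2.1 give
$$\mathbb E[\varphi(p)-\varphi(p_S)]\le\varphi(p)-\varphi(\bar p)\le2\eta .$$
The gap $\varphi(p)-\varphi(p_S)$ is nonnegative, so it exceeds $4\eta$ with probability at most $1/2$.

A pool of size $M$ is a union of $\lceil\log_2(1/\zeta)\rceil$ independent pools of size $M_0$, and adding constraints cannot increase the gap. Its gap is therefore at most $4\eta$ with probability at least $1-\zeta$. Finally, apply Lemma 2.1 with $\mathcal K=\Phi_S$ and $x=p\in\Phi_S$. □

**Lemma 3.4.** *In the setting of Lemma 3.3, the point $\bar y=\mathrm{PSG}(S,c,\lambda,\eta,\zeta)$ satisfies $\|\bar y-p\|^2\le18\eta/\lambda$ with probability at least $1-2\zeta$.*

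*Proof.* Condition on $S$ and apply Lemma 3.1 with $u=p_S$. By (3.2), $\Lambda v_S(\bar y)\ge2\operatorname{dist}(\bar y,\Phi_S)$. Lemma 2.1 then gives $\|\bar y-p_S\|^2\le2\eta/\lambda$. Combine this with Lemma 3.3, using $(\sqrt2+\sqrt8)^2=18$. □

### 3.2 Sample complexity

**Theorem 3.5.** *Let Assumptions 1–3 hold with $\omega\le\rho\varepsilon/(1728J)$. With probability at least $1-\delta$, Algorithm 2 returns an $\varepsilon$-solution. With $L=\log(\kappa/(s\varepsilon\delta))$, it uses*
$$\mathcal O\Big(\frac{\kappa B^2L^6}{s^2\varepsilon^2}\Big(1+\frac{\omega L^2}{\rho s^2\varepsilon^3}\Big)\Big)\tag{3.6}$$
*samples, where the implied constant is absolute. In particular, under the error bound (1.2), it uses $\mathcal O(\kappa B^2L^6/(s^2\varepsilon^2))$ samples and examines $\mathcal O(\kappa L^3)$ constraints.*

*Proof.* The condition on $\omega$ is $\omega\le\rho\eta/24$. Note also that $1/\varepsilon\le\lambda_J<2/\varepsilon$. Let $p^j$ minimize $f+\frac{\lambda_j}2\|\cdot-x^{j-1}\|^2$ over $\Phi$. We claim that, with probability at least $1-2J\zeta=1-\delta$,
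$$\|x^j-p^j\|^2\le18\eta/\lambda_j,\qquad j=1,\dots,J.\tag{3.7}$$
The pool $S_j$ is independent of $x^{j-1}$. Lemma 3.4 thus applies at stage $j$, conditionally on the past, provided that $\lambda_j\operatorname{dist}(x^{j-1},\Phi)\le1$. This holds for $j=1$. If (3.7) holds at a stage $j<J$, then
$$\lambda_{j+1}\operatorname{dist}(x^j,\Phi)\le\sqrt{36\eta\lambda_{j+1}}\le\sqrt{72\eta/\varepsilon}\le1 .$$
The claim follows by induction.

Suppose that (3.7) holds. Comparing $p^1$ with an optimal solution gives $f(p^1)\le f^*+\varepsilon/2$. Comparing $p^{j+1}$ with the feasible point $p^j$ gives
$$f(p^{j+1})\le f(p^j)+\frac{\lambda_{j+1}}2\|p^j-x^j\|^2\le f(p^j)+18\eta .$$
Hence $f(p^J)\le f^*+3\varepsilon/4$. Since $J\ge5$,
$$\|x^J-p^J\|\le\sqrt{18\eta\varepsilon}=\frac{\varepsilon}{2\sqrt J}\le\frac\varepsilon4 .$$
As $p^J\in\Phi$, the point $x^J$ is an $\varepsilon$-solution.

For the count, $J=\mathcal O(L)$ and $M=\mathcal O\big(\kappa L^2(1+\omega L^2/(\rho s^2\varepsilon^3))\big)$. The bound on $\omega$ implies $\ell=\mathcal O(L)$. The method draws $JM$ indices and at most $3JT$ samples, where $T=\mathcal O(MB^2L^3/(s^2\varepsilon^2))$. □

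Two remarks are in order.

First, Assumption 2 was used only through (3.1). For $m$ constraints and uniform $\mu$, (3.1) always holds with $\kappa=m$ and $\omega=0$. Theorem 3.5 therefore also contains the known bound $\tilde{\mathcal O}(m\varepsilon^{-2})$.

Second, a Hölder error bound $\operatorname{dist}^{2+q}(x,\Phi)\le C\,\mathbb E_i[[g_i(x)]_+^2]$ implies Assumption 2 for every $\omega\in(0,1]$, with $\kappa=\mathcal O(\omega^{-q})$. Taking $\omega=\varepsilon^3$ gives $\tilde{\mathcal O}(\varepsilon^{-2-3q})$ samples.

### 3.3 Almost sure convergence

Run Algorithm 2 for $r=1,2,\dots$, always from $x^0$, with $\varepsilon_r=2^{-r-1}$ and $\delta_r=(r+1)^{-2}$. Let $\hat x^K$ be the output of the last run completed within $K$ samples.

**Theorem 3.6.** *Let Assumptions 1–3 hold with $\omega=0$. With probability 1, $\hat x^K$ converges to $x^\dagger:=\Pi_{X^*}(x^0)$, and*
$$|f(\hat x^K)-f^*|+\operatorname{dist}(\hat x^K,\Phi)=\mathcal O\Big(\frac{\log^3K}{\sqrt K}\Big).$$

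*Proof.* By the Borel–Cantelli lemma, almost surely (3.7) holds in all but finitely many runs. Run $r$ uses at least $2^r$ and at most $\mathcal O(4^rr^6)$ samples. If it is the last completed run, then $r\le\log_2K$ and $K=\mathcal O(4^rr^6)$. Thus $\varepsilon_r=\mathcal O(K^{-1/2}\log^3K)$. Together with $f(x)-f^*\ge-\operatorname{dist}(x,\Phi)$, this proves the rate.

The proximal maps of $f$ over $\Phi$ are nonexpansive and fix $x^\dagger$. So $\|p^{j+1}-x^\dagger\|\le\|x^j-x^\dagger\|$, and (3.7) yields
$$\|x^J-x^\dagger\|\le\|p^1-x^\dagger\|+\sum_{j=1}^J\sqrt{18\eta/\lambda_j}\le\|p^1-x^\dagger\|+\frac2{\sqrt J}.$$
The definition of $p^1$ gives $f(p^1)\le f^*+\varepsilon_r/2$ and $\|p^1-x^0\|\le\|x^\dagger-x^0\|$. Hence every cluster point of $p^1$, as $r\to\infty$, equals $x^\dagger$. Since $J\to\infty$, the proof is complete. □

## 4 Lower bounds

In this section $\mathcal I$ is finite and $\mu$ is uniform. A method may be randomized and may query any index at any point of $\mathcal C$. It *solves* a family of problems with $N$ samples if, on each member, it uses at most $N$ samples and returns an $\varepsilon$-solution with probability at least $3/4$. In both constructions, subgradients are exact and constraint values carry independent Gaussian noise. We use standard facts about relative entropy from [19].

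### 4.1 Optimality under the error bound

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $s\le1/4$, $\kappa\ge s^{-2}$, $B\ge1$ and $\varepsilon\le1/240$. A method that solves all problems satisfying Assumptions 1–3 with these parameters and $\omega=0$ needs*
$$N\ge c\,\frac{\kappa B^2}{s^2\varepsilon^2}.$$

*Proof.* We use Assouad's argument. Put $k=\lfloor1/(16s^2)\rfloor$, $b=\lfloor\kappa/k\rfloor$ and $\Delta=120\varepsilon/\sqrt k$. On $\mathcal C=[-k^{-1/2},k^{-1/2}]^k$ define
$$f(x)=-\frac1{\sqrt k}\sum_{j=1}^kx_j,\qquad g_{j,l}(x)=x_j-\Delta\,\mathbb 1\{l\ne\sigma_j\},\qquad1\le j\le k,\quad1\le l\le b,$$
where $\sigma\in\{0,\dots,b\}^k$ is unknown. The noise has variance $B^2$.

Assumption 1 holds with $D=2$ and $C_f=C_g=1$. The feasible set is $\{x\in\mathcal C:x\le x^*\}$, where $x_j^*=\Delta\mathbb 1\{\sigma_j=0\}$. Hence (1.2) holds with $C_{eb}=kb\le\kappa$. The point with all coordinates $-1/(2\sqrt k)$ verifies Assumption 3.

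An $\varepsilon$-solution $x$ satisfies $\sum_j[x_j-x_j^*]_+\le2\varepsilon\sqrt k$ and $\sum_j(x_j^*-x_j)\le2\varepsilon\sqrt k$. Thus $\|x-x^*\|_1\le6\varepsilon\sqrt k$, and comparing $x_j$ with $\Delta/2$ decides whether $\sigma_j=0$ for all but $k/10$ coordinates. The expected fraction of wrong decisions is therefore at most $0.1+0.25=0.35$.

Let the $\sigma_j$ be independent, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,b\}$. Let $N_j$ count the queries to the constraints $g_{j,\cdot}$. Changing $\sigma_j$ from $0$ to $l$ affects only the queries to $g_{j,l}$, each with relative entropy $\Delta^2/(2B^2)$. By Pinsker's and Jensen's inequalities, the error probability in coordinate $j$ is at least
$$\frac12\bigg(1-\sqrt{\frac{\Delta^2\,\mathbb E[N_j|\sigma_j=0]}{4bB^2}}\bigg).$$
Now $\sum_j\mathbb E[N_j|\sigma_j=0]\le2N$. Averaging over $j$ gives $N\Delta^2/(2kbB^2)\ge0.09$. Since $kb\ge\kappa/2$ and $k\ge1/(32s^2)$, the claim follows. □

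### 4.2 A small residual changes the exponent

**Theorem 4.2.** *There are absolute constants $c,C>0$ with the following property. Let $\gamma\in(0,1/4]$ and $\varepsilon\le c\gamma^{5/2}$. There is a family of problems satisfying Assumptions 1–3 with*
$$B=1,\qquad s=\rho=\frac1{35},\qquad\kappa\le C\gamma^{-5},\qquad\omega\le72\gamma\varepsilon,$$
*which no method solves with fewer than $c\gamma^4\varepsilon^{-4}$ samples.*

The construction hides a set $H$ of constraints that are slightly tighter than the rest. The error bound requires each constraint to detect violations of the others. We arrange that the terms responsible for this depend on $H$ only at points that are already correlated with $H$. Hiding information from queries that have made little progress goes back to [16].

*Proof.* *Step 1: construction.* Put
$$k=\Big\lfloor\frac{\gamma^2}{(84\varepsilon)^2}\Big\rfloor,\qquad\Gamma=\frac\gamma{\sqrt k},\qquad b=\lceil64\gamma^{-4}\rceil,\qquad m=kb .$$
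For small $c$, the number $\gamma^3k$ exceeds any prescribed absolute constant, and $84\varepsilon\le\Gamma\le168\varepsilon$. Split $\{1,\dots,m\}$ into $k$ blocks of size $b$, and let $H$ contain one index from each block.

For $x\in\mathbb R^m$ define
$$\theta(x)=\frac1k\sum_{j\in H}[-x_j]_+,\qquad\nu(x)=[\theta(x)-\Gamma]_+,\qquad\psi_j(x)=\big[x_j+\nu(x)\mathbb 1\{j\in H\}\big]_+ .$$
Write $\psi_{-i}$ for the vector $\psi$ with coordinate $i$ removed, and put
$$h_i(x)=\max\big\{\gamma x_i+\|\psi_{-i}(x)\|,\;2\|\psi(x)\|-\Gamma\big\}-\Gamma\,\mathbb 1\{i\notin H\},\qquad h=\max_ih_i .$$
The problem is to minimize $t$ subject to $g_i(x,t)=h_i(x)-t\le0$ on $\mathcal C=\{\|x\|\le1\}\times[-1,5]$. The noise has variance $1$.

Each $\psi_j$ is convex and nonnegative, so each $h_i$ is convex. The functions $\theta$ and $\nu$ are $k^{-1/2}$-Lipschitz. Hence $\psi$ is $2$-Lipschitz and $h_i$ is $4$-Lipschitz. On the unit ball, $0\le\nu\le\theta\le k^{-1/2}$ and $-2\Gamma\le h_i\le4$. Thus Assumption 1 holds with $D=7$, $C_f=1$, $C_g=5$ and $B=1$. The point $(0,1)$ verifies Assumption 3.

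*Step 2: the error bound.* Fix $x$ in the unit ball and omit it from the notation. For $i\in H$ we have $x_i\le\psi_i-\nu$. For $i\notin H$ we have $x_i\le\psi_i$, and $\gamma\nu\le\Gamma$. The Cauchy–Schwarz inequality therefore gives
$$h\le\max\big\{(1+\gamma^2/2)\|\psi\|-\gamma\nu,\;2\|\psi\|-\Gamma\big\}.\tag{4.1}$$

Call $i\in H$ *typical* if $x_i\ge-\theta-\Gamma$ and $\psi_i\le\gamma\|\psi\|$. By Markov's inequality, the first condition holds for at least $k\Gamma/(\theta+\Gamma)\ge k\gamma/(1+\gamma)$ members of $H$. The second fails for at most $\gamma^{-2}\le\gamma k/4$ indices. So at least $\gamma k/2$ indices are typical.

For a typical $i$, using $\theta\le\nu+\Gamma$,
$$x_i=\min\{x_i,-\nu\}+\psi_i\ge-\nu-2\Gamma+\psi_i,\qquad\|\psi_{-i}\|\ge\|\psi\|-\gamma\psi_i .$$
Consequently,
$$h_i\ge\max\big\{\|\psi\|-\gamma\nu-2\gamma\Gamma,\;2\|\psi\|-\Gamma\big\}.\tag{4.2}$$
If $\|\psi\|\ge2\Gamma$, the second term attains the maximum in (4.1), so $h_i=h$. Otherwise (4.1) and (4.2) give $h-h_i\le2\gamma\Gamma+\gamma^2\Gamma\le3\gamma\Gamma$.

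Thus a fraction at least $\gamma/(2b)$ of all indices satisfy $h_i\ge h-3\gamma\Gamma$. Since $(x,\max\{t,h(x)\})$ is feasible,
$$\operatorname{dist}((x,t),\Phi)\le[h(x)-t]_+\le\Big(\frac{2b}\gamma\,\mathbb E_i\big[[g_i(x,t)]_+^2\big]\Big)^{1/2}+3\gamma\Gamma .$$
This is Assumption 2 with $\kappa=50b/\gamma$ and $\omega=3\gamma\Gamma/7\le72\gamma\varepsilon$.

*Step 3: every solution is correlated with $H$.* Clearly $h\ge-\Gamma$. At $x=-k^{-1/2}\mathbb 1_H$ we have $\psi=0$ and $h=-\Gamma$. Hence $f^*=-\Gamma$, and an $\varepsilon$-solution $(x,t)$ satisfies
$$h(x)\le t+35\varepsilon\le-\Gamma+42\varepsilon\le-\Gamma/2 .$$
If $\theta(x)\le\Gamma$, some $i\in H$ has $x_i\ge-\Gamma$, so $h(x)\ge-\gamma\Gamma>-\Gamma/2$. Every $\varepsilon$-solution therefore has $\theta(x)>\Gamma$.

*Step 4: a fixed point is rarely correlated with $H$.* Choose the members of $H$ independently and uniformly in their blocks. Fix $\|x\|\le1$ and put $Z=\{j:-x_j>\gamma/(2\sqrt k)\}$, so that $|Z|\le4k/\gamma^2$. If $\theta(x)>\Gamma$, then
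$$\gamma\sqrt k<\sum_{j\in H}[-x_j]_+\le\frac{\gamma\sqrt k}2+\sqrt{|H\cap Z|},$$
so $|H\cap Z|>\gamma^2k/4$. But $|H\cap Z|$ is a sum of independent Bernoulli variables with total mean $|Z|/b\le\gamma^2k/16$. Thus $\mathbb E\,e^{|H\cap Z|}\le e^{\gamma^2k/8}$, and
$$\mathbb P\{\theta(x)>\Gamma\}\le e^{-\gamma^2k/8}.\tag{4.3}$$

*Step 5: the information bound.* Define
$$h_i^0(x)=\max\big\{\gamma x_i+\|([x]_+)_{-i}\|,\;2\|[x]_+\|-\Gamma\big\},$$
which does not depend on $H$. The convex function $h_i^0-\Gamma\mathbb 1\{i\notin H\}$ is a minorant of $h_i$, and the two agree wherever $\theta\le\Gamma$. At such points we let the oracle use a fixed subgradient of $h_i^0$, which is then also a subgradient of $h_i$.

Consider a method with $N\le k^2/64$ samples. Let $E$ be the event that a query point or the output has $\theta>\Gamma$. We define two joint laws of $H$ and the transcript. Under both, the oracle uses the fixed subgradients of $h_i^0$ everywhere.

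- Under $\mathbb P_1$, its values have mean $h_i^0(x)-\Gamma\mathbb 1\{i\notin H\}-t$.
- Under $\mathbb P_0$, its values have mean $h_i^0(x)-\Gamma-t$.

The true oracle agrees with the first of these until a point with $\theta>\Gamma$ is queried. So the true probability of $E$ is $\mathbb P_1(E)$.

Under $\mathbb P_0$ the transcript is independent of $H$. By (4.3), when $\gamma^3k$ is large enough,
$$\mathbb P_0(E)\le(N+1)e^{-\gamma^2k/8}\le e^{-\gamma^2k/16}.$$
The chain rule gives $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le N\Gamma^2/2\le\gamma^2k/128$. By data processing,
$$\mathbb P_1(E)\le\frac{\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2}{\log(1/\mathbb P_0(E))}\le\frac18+\frac{16\log2}{\gamma^2k}\le\frac14 .$$
By Step 3, for some $H$ the method succeeds with probability at most $1/4$. Solving the family thus requires $N>k^2/64\ge c\gamma^4\varepsilon^{-4}$. □

For fixed $\gamma$, the parameters $\kappa,s,\rho,B$ in Theorem 4.2 are constants, and the lower bound is $\Omega(\varepsilon^{-4})$. If $\gamma$ is a small multiple of $1/\log(1/\varepsilon)$, Theorem 3.5 applies to the same family and gives $\tilde{\mathcal O}(\varepsilon^{-4})$. So (3.6) has the correct power of $\varepsilon$ at both ends of its range of $\omega$.

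Taking $\gamma=\varepsilon^\alpha$ with $0<\alpha<2/9$ shows further that the bound $\tilde{\mathcal O}(\kappa\varepsilon^{-2})$ fails for residuals of order $\varepsilon^{1+\alpha}$.

## 5 Conclusion

Under a global error bound and Slater's condition, any number of expectation constraints can be handled at the rate known for a single constraint, up to logarithms. The error bound constant takes the place of the number of constraints, and its role is sharp. The improvement over $\varepsilon^{-4}$ necessarily uses the error bound at distances polynomially smaller than the target accuracy.

Several questions remain. We assume bounded $\mathcal C$ and Slater's condition, which [23] does not, and we do not know whether the factor $s^{-2}$ can be reduced when it exceeds $\kappa$. The exact complexity for residuals between $\varepsilon^3$ and $\varepsilon$ is open. Our guarantee concerns rule (5.4) within Algorithm 1, and does not cover the original variant in [23]. Finally, the constants have not been optimized, and the method has not been tested numerically.

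## Appendix A Proof of Lemma 3.1

Let $\mathcal F_k$ be the history before iteration $k$. Write $g=(g_1,\dots,g_M)$, $n_k=T+k$ and $U_k=n_{k+1}(t_{k+1}-t_k)$. The vector $U_k$ has at most one nonzero coordinate, and $|U_k^i|\le R$. Since $t_0=0$,
$$n_Kt_K=\sum_{k<K}(t_k+U_k).\tag{A.1}$$
We will use $R\ell\le aT$, $\ell\ge1$, $2a\le B$ and $|g_i|\le B$.

*Step 1: concentration.* Let $K^*$ be the first $k$ with $\|t_k\|_\infty>2B$. The variable $U_k^i$ is obtained by clipping
$$M\,\mathbb 1\{i\text{ is drawn in Step 2 of Algorithm 1}\}\,\big(G_i(y^k,\xi_3)-t_k^i\big)$$
at level $R$. For $k<K^*$, this variable has conditional mean $g_i(y^k)-t_k^i$ and conditional second moment at most $9MB^2=aR$.

Likewise, $d^k$ is obtained by clipping a vector with conditional second moment at most $(1+1/\Lambda)^2\le aR$. Its conditional mean before clipping, denoted by $\bar d^k$, is a subgradient of $\Lambda^{-1}f+\langle\pi_k,g\rangle$ at $y^k$. By Lemma 2.2, clipping changes each of these means by at most $a$.

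Apply Lemma 2.2 to the following $2M+4$ sequences, each multiplied by $\mathbb 1\{k<K^*\}$:
$$\pm U_k^i,\qquad\langle\pi_k,U_k\rangle,\qquad W_k:=\frac1R\sum_i\pi_k^i(U_k^i)^2,\qquad-\langle d^k,y^k-u\rangle,\qquad\frac{\|d^k\|^2}R .$$
Each is bounded by $R$ and has conditional second moment at most $aR$. Both $W_k$ and $\|d^k\|^2/R$ have conditional mean at most $a$. All the resulting inequalities hold with probability at least $1-\zeta$, and we work on this event.

By (A.1), for $K\le\min\{K^*,T\}$,
$$\Big|n_Kt_K^i-\sum_{k<K}g_i(y^k)\Big|\le2aK+aT .\tag{A.2}$$
Hence $n_K|t_K^i|\le(B+2a)K+aT\le2Bn_K$, which forces $K^*>T$. It follows that each of the sums
$$\sum_{k<T}\langle\pi_k,t_k+U_k-g(y^k)\rangle,\qquad\sum_{k<T}W_k,\qquad\sum_{k<T}\langle\bar d^k-d^k,y^k-u\rangle,\qquad\sum_{k<T}\frac{\|d^k\|^2}R\tag{A.3}$$
is at most $3aT$.

*Step 2: the moving averages.* Let $Q(t)=\tau\log(1+\sum_ie^{t^i/\tau})$. Then $\nabla Q(t_k)=\pi_k$, and convexity gives
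$$Q(t_k)-\langle\pi_k,t_k\rangle\le Q(0)\le a .$$
For the $i$-th unit vector $e_i$ and $|w|\le\tau$,
$$Q(t_k+we_i)-Q(t_k)=\tau\log\big(1+\pi_k^i(e^{w/\tau}-1)\big)\le\pi_k^i\big(w+w^2/\tau\big).$$
Since $\tau n_{k+1}\ge R$, this applies with $w=U_k^i/n_{k+1}$ and yields
$$n_{k+1}Q(t_{k+1})\le n_kQ(t_k)+a+\langle\pi_k,t_k+U_k\rangle+W_k .$$
Summing and using (A.3), we obtain
$$n_TQ(t_T)\le\sum_{k<T}\langle\pi_k,g(y^k)\rangle+8aT .$$
On the other hand, $Q(t)\ge\max_i[t^i]_+$. By (A.2) and the convexity of the $g_i$, we have $n_TQ(t_T)\ge Tv_S(\bar y)-3aT$. Therefore
$$Tv_S(\bar y)\le\sum_{k<T}\langle\pi_k,g(y^k)\rangle+11aT .\tag{A.4}$$

*Step 3: the gradient steps.* Put $r(y)=\frac\lambda2\|y-c\|^2$. The point $y^{k+1}$ minimizes $\Lambda\langle d^k,y\rangle+r(y)+\frac{\Lambda R}2\|y-y^k\|^2$ over $\mathcal C$. Strong convexity and Young's inequality give
$$\Lambda\langle d^k,y^k-u\rangle+r(y^{k+1})-r(u)\le\frac{\Lambda R}2\big(\|y^k-u\|^2-\|y^{k+1}-u\|^2\big)+\frac{\Lambda\|d^k\|^2}{2R}.$$
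Sum over $k$, and use $r(y^0)=0\le r(y^T)$, $R\le aT$ and (A.3). This gives
$$\sum_{k<T}\big(\Lambda\langle\bar d^k,y^k-u\rangle+r(y^k)-r(u)\big)\le5\Lambda aT .$$
Since $g(u)\le0$, the subgradient inequality yields
$$\sum_{k<T}\big(\varphi(y^k)+\Lambda\langle\pi_k,g(y^k)\rangle\big)\le T\varphi(u)+5\Lambda aT .$$
Combining this with (A.4) and the convexity of $\varphi$, we conclude that
$$\varphi(\bar y)+\Lambda v_S(\bar y)\le\varphi(u)+16\Lambda a=\varphi(u)+\eta .\qquad\square$$
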